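# Conditional measures, Skorohod parametrizations and Kantorovich problems with a parameter: the limits of Borel measurability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the results of Bogachev and Malofeev on Borel dependence on a parameter can be extended. Our main result is that a metrizable Souslin space admits conditional measures, or a Skorohod parametrization, jointly Borel in the measure and the point if and only if it is a Borel subset of a metric compactification. No axioms beyond ZFC are used. In particular, a theorem on conditional measures that was stated for Souslin spaces fails in every metrizable Souslin space that is not Borel. For Borel sets we find the exact Borel class of these objects. Finally, for lower semicontinuous costs on completely regular Souslin spaces, we describe all measurable parameter spaces over which finite transportation costs and optimal plans are always measurable.

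## 1. Introduction

Recall two constructions on a Polish space $X$. A Borel probability measure $\sigma$ on $X\times[0,1]$ has conditional measures $\sigma^y$ on $X$. A Borel probability measure $\mu$ on $X$ is the image of Lebesgue measure under a mapping $\xi_\mu\colon[0,1]\to X$. By the results of Blackwell and Dubins [3] and Fernique [7], these mappings can be chosen so that weak convergence of measures implies their convergence almost everywhere. In problems with a parameter one needs $\sigma^y$ to be Borel in $(\sigma,y)$ and $\xi_\mu(t)$ to be Borel in $(\mu,t)$.

Bogachev and Malofeev [5] obtained such a version of $\xi_\mu$ for Polish spaces, with a proof that covers their Borel subsets; see also [1]. For conditional measures the standard Borel case can be found in Kallenberg [10] and Forré [8], while [5, Theorem 3.5, Corollary 3.6] asserts the result for all completely regular Souslin spaces. The paper [5] also proves that optimal plans for lower semicontinuous costs can be chosen Borel in a parameter from a Souslin space.

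Two points are left open in [5, Remark 5.12]. One is whether compact sets of large measure can be chosen measurably in a Souslin space. The other is whether the parameter space must be Souslin. Later Toneian [18] showed that semicontinuity of the cost cannot be replaced by Borel measurability.

Our main result, Theorem 3.3, says that each of the following properties characterizes Borel sets among metrizable Souslin spaces:

- the existence of jointly Borel conditional measures;
- the existence of a jointly Borel parametrization;
- the existence of a Borel choice of compact sets of large measure.

So the first question has a negative answer in every metrizable Souslin space that is not Borel, and the assertion of [5] on conditional measures needs an additional hypothesis. Example 3.2 gives an elementary counterexample to that assertion.

The closest earlier result is from another field. Reimann and Slaman [15] used Borel determinacy to prove that, for each $n$, all but countably many binary sequences are $n$-random for some atomless measure. We use determinacy in a similar role, and combine it with a forcing argument going back to Stern [17].

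Theorem 3.4 gives matching upper and lower bounds for Borel sets. A parametrization of class $\alpha$ exists exactly for $\mathbf\Pi^0_{\alpha+2}$ sets, and a Skorohod parametrization of class $\alpha$ exists exactly for $\mathbf\Pi^0_{\alpha+1}$ sets. These theorems are stated in Section 3 and proved in Section 4.

In Section 5 we answer the second question. The measurability theorem for Kantorovich problems holds over a measurable space precisely when every bianalytic set in that space is measurable.

## 2. Notation and terminology

We follow [4] and [11]. Let $I=[0,1]$ with Lebesgue measure $\lambda$. Let $C=\{0,1\}^{\mathbb N}$ with the uniform product measure $m$; when convenient, $C$ is regarded as the Cantor set in $I$. A finite binary word $u$ has length $|u|$ and defines a cylinder $[u]$. The initial segment of $x$ of length $k$ is $x|k$. Sections of a set $A$ in a product are denoted by $A_z$.

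Throughout, $(E,d)$ is a compact metric space. For a Souslin set $X\subset E$, the space $\mathcal P(X)$ of Borel probability measures with the weak topology is identified with $\{\mu\in\mathcal P(E):\mu(X)=1\}$. The space of nonempty compact subsets of a Polish space $Z$, with the Hausdorff metric, is $\mathcal K(Z)$.

The additive and multiplicative Borel classes are $\mathbf\Sigma^0_\gamma$ and $\mathbf\Pi^0_\gamma$, where $1\le\gamma<\omega_1$. A mapping is $\mathbf\Sigma^0_\gamma$-measurable if preimages of open sets are in $\mathbf\Sigma^0_\gamma$. It is *of class $\alpha$* if it is $\mathbf\Sigma^0_{\alpha+1}$-measurable. A sequence of continuous mappings into a Polish space converges on a $\mathbf\Pi^0_3$ set, and its limit is of class 1 on that set.

We use the following standard facts.

**(F1)** Let $\Gamma$ be $\mathbf\Sigma^0_\gamma$ with $\gamma\ge2$ (in separable metric spaces) or the class of coanalytic sets (in Polish spaces). Every sequence of sets in $\Gamma$ can be *reduced*, that is, shrunk to a disjoint sequence in $\Gamma$ with the same union. For Polish $Z$ there is a set in $\Gamma(C\times Z)$ whose sections run through all of $\Gamma(Z)$. See [11, §§22, 26, 35].

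**(F2)** Given countably many $\mathbf\Sigma^0_\gamma$ sets in a Polish space, $\gamma\ge2$, there is a finer Polish topology, consisting of $\mathbf\Sigma^0_\gamma$ sets, in which they are open [11, 22.18].

**(F3)** If $A\in\mathbf\Sigma^0_\gamma(X)$, then $\{\mu:\mu(A)>r\}\in\mathbf\Sigma^0_\gamma(\mathcal P(X))$. This follows by induction from the case of open sets.

**(F4)** Let $W,Z$ be Polish, $A\subset W\times Z$ Borel, and $0<\varepsilon<1$. Let $w\mapsto\rho_w\in\mathcal P(Z)$ be Borel with $\rho_w(A_w)=1$. Then there is a Borel mapping $w\mapsto K_w\in\mathcal K(Z)$ such that $K_w\subset A_w$, $\rho_w(K_w)>1-\varepsilon$, and $K_w$ is the support of $\rho_w|_{K_w}$. To see this, apply [5, Lemma 5.2] to the measures $\delta_w\otimes\rho_w$ on the Borel set $A$ and take the supports of the resulting restrictions.

## 3. Conditional measures and parametrizations depending on a parameter

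Let $X\subset E$ be a nonempty Souslin set. A *parametrization* is a mapping $\xi\colon\mathcal P(X)\times I\to X$ such that each $\xi(\mu,\cdot)$ is Borel and takes $\lambda$ to $\mu$. It is a *Skorohod parametrization* if $\xi(\mu_n,\cdot)\to\xi(\mu,\cdot)$ almost everywhere whenever $\mu_n\to\mu$.

A *disintegration mapping* is a mapping
$$D\colon\mathcal P(X\times I)\times I\to\mathcal P(X)$$
such that, for every $\sigma$, the measures $D(\sigma,y)$ are conditional measures for $\sigma$ and the projection on $I$.

We start with a diagonal construction, modelled on universal tests of randomness.

**Lemma 3.1.** *Let $\Gamma$ be one of the classes in* (F1). *There is a set $S\subset C\times C$ with $m(S_z)=1$ for all $z$ and with the following property. Suppose that sets $A_u\in\Gamma(C)$ are given for all nonempty words $u$, and are disjoint for different words of equal length. Then there is $z\in C$ such that*
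$$z\in A_{x|k}\ \text{ for infinitely many }k\quad\Longrightarrow\quad(z,x)\notin S.\tag{3.1}$$
*If $\Gamma=\mathbf\Sigma^0_\gamma$, then $S\in\mathbf\Sigma^0_{\gamma+1}$. If $\Gamma$ is the coanalytic class, then $S$ is Souslin.*

*Proof.* Take a universal set $U\in\Gamma$ of triples $(c,z,u)$, where $c,z\in C$ and $u$ is a nonempty word. For each $k$, reduce the sets $\{z:(z,z,u)\in U\}$, $|u|=k$, to disjoint sets $A_u^*$. Put
$$S=\{(z,x): z\in A^*_{x|k}\text{ for only finitely many }k\}.$$
This set has the stated class, and $m(S_z)=1$ by the Borel–Cantelli lemma.

Given the sets $A_u$, choose $z$ with $U_z=\{(z',u):z'\in A_u\}$. If $z\in A_u$, then $u$ is the only word of its length with $(z,z,u)\in U$. Hence $z\in A_u^*$, which gives (3.1). ∎

For $\Gamma=\mathbf\Sigma^0_\gamma$ we denote this set by $S^\gamma$.

**Example 3.2.** Let $S$ be the Souslin set from the lemma. It does not contain the graph of any Borel mapping $f\colon C\to C$, as one sees by taking $A_u=f^{-1}([u])$.

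Let $\sigma_z\in\mathcal P(S\times I)$ be the image of $m$ under $y\mapsto((z,y),y)$. It depends continuously on $z\in C$. Suppose that there were conditional measures $\sigma_z^y\in\mathcal P(S)$ Borel in $(z,y)$. Then
$$\{(z,y)\in C\times C:\ \sigma_z^y=\delta_{(z,y)}\}$$
would be a Borel subset of $S$ with sections of full measure. The least points of the compact sets given by (F4) would form a Borel graph in $S$, which is impossible.

Thus [5, Theorem 3.5, Corollary 3.6] fail for general Souslin spaces. In the proof given there, [5, Lemma 3.3] is applied to limit measures on the Hilbert cube, and the condition that these are concentrated on $X$ need not be Borel. This difficulty does not arise for Luzin spaces.

Our main result shows that the failure occurs in every Souslin set that is not Borel.

**Theorem 3.3.** *For a nonempty Souslin set $X\subset E$, the following are equivalent:*

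(i) *there is a Borel disintegration mapping;*

(ii) *there is a Borel parametrization;*

(iii) *there is a Borel Skorohod parametrization;*

(iv) *there are Borel mappings $K_n\colon\mathcal P(X)\to\mathcal K(E)$ such that $K_n(\mu)\subset X$ and $\mu(K_n(\mu))\to1$ for all $\mu$;*

(v) *$X$ is Borel in $E$.*

For Borel sets the complexity can be found exactly.

**Theorem 3.4.** *Let $X\subset E$ be a Borel set with at least two points, and let $1\le\alpha<\omega_1$.*

(a) *A parametrization of class $\alpha$ exists if and only if $X\in\mathbf\Pi^0_{\alpha+2}(E)$.*

(b) *A Skorohod parametrization of class $\alpha$ exists if and only if $X\in\mathbf\Pi^0_{\alpha+1}(E)$.*

(c) *A disintegration mapping of class $\alpha$ exists if and only if $\alpha\ge2$ and $X\in\mathbf\Pi^0_{\alpha+1}(E)$.*

In particular, a Borel set has a Skorohod parametrization of class 1 exactly when it is Polish. The space of rational numbers has a parametrization of class 1, but the least class of its Skorohod parametrizations is 2.

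**Remark 3.5.** Properties (i) and (ii) in Theorem 3.3 depend only on the Borel structure. A completely regular Souslin space is Borel isomorphic to a Souslin subset of the Hilbert cube. So it has either property if and only if its Borel structure is standard.

The Souslin assumption cannot be omitted. An uncountable universally null set $X\subset I$ is not Borel, and all measures on it are purely atomic. A Borel parametrization is obtained by taking the quantile of $\mu$ at $t$ if this point is an atom of $\mu$, and a fixed point of $X$ otherwise.

## 4. Auxiliary results and proofs

We need a theorem of Louveau and Saint Raymond [13] (see also [11, §28]) and a theorem of Hurewicz [11, 21.18].

**Theorem A.** *Let $3\le\delta<\omega_1$. Let $A_0,A_1$ be disjoint Souslin sets in a Polish space $Z$ such that no $\mathbf\Pi^0_\delta$ set contains $A_0$ and misses $A_1$. Then for every $S\in\mathbf\Sigma^0_\delta(C)$ there is a continuous injection $f\colon C\to Z$ with $f(S)\subset A_0$ and $f(C\setminus S)\subset A_1$.*

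The theorem is often stated without injectivity, which can be recovered by a device of Harrington (see [16]). Let $S'\subset\{0,1,a,b\}^{\mathbb N}$ consist of the sequences that are eventually $a$, together with those that have infinitely many digits and whose digits form an element of $S$. Then $S'\in\mathbf\Sigma^0_\delta$. Let $f'$ be a continuous mapping as in the theorem for $S'$. For every word $v$, the cylinders of $va^k$ and $vb^k$ have disjoint images under $f'$ for large $k$. Starting from the empty word, put $v_{s0}=v_sa^k0$ and $v_{s1}=v_sb^k1$ with such a $k$. Then $f(x)=f'(\bigcup_n v_{x|n})$ is the required injection.

**Theorem B.** *If a Borel set $X$ in a Polish space is not $G_\delta$, then it has a nonempty countable relatively closed subset without isolated points.*

**Lemma 4.1.** *Let $\gamma\ge2$, let $Z$ be Polish, and let $\nu\in\mathcal P(Z)$. Suppose that $H\in\mathbf\Pi^0_{\gamma+1}(C\times Z)$ satisfies $\nu(H_z)=1$ for all $z$, and that $g\colon H\to C$ is $\mathbf\Sigma^0_\gamma$-measurable. Then $(z,g(z,t))\notin S^\gamma$ for some $(z,t)\in H$.*

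*Proof.* Write $H=\bigcap_nH_n$ and $g^{-1}([u])=G_u\cap H$ with $H_n,G_u\in\mathbf\Sigma^0_\gamma$. Let $\tau$ be a topology from (F2) in which these sets are open. Let $V_1,V_2,\dots$ be a base of $\tau$ in which every member is repeated infinitely often. By (F3), the sets
$$\{z:\nu((V_{|u|}\cap G_u)_z)>0\}$$
are in $\mathbf\Sigma^0_\gamma$. Reduce them, separately for each length, to sets $A_u$, and take $z$ satisfying (3.1).

Let $Y\subset\{z\}\times Z$ be the $\tau$-support of $\delta_z\otimes\nu$. It is Polish in $\tau$, and each $H_n\cap Y$ is open and dense in it. We claim that the open sets
$$O_n=Y\cap\bigcup\{V_{|u|}\cap G_u:\ |u|\ge n,\ z\in A_u\}$$
are also dense. Let $V_k$ meet $Y$, where $k\ge n$. Then $V_k$ has positive measure. The sets $G_u$ with $|u|=k$ cover $H$, so $z\in A_u$ for one such word. For this word, $V_k\cap G_u$ has positive measure and therefore meets $Y$.

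By Baire's theorem there is $(z,t)\in H\cap\bigcap_nO_n$. Now (3.1) applies to $x=g(z,t)$. ∎

The next lemma is a variant of Kuratowski's extension theorem in which the target need not be complete.

**Lemma 4.2.** *Let $W$ and $M\ne\emptyset$ be separable metric spaces, $\alpha\ge1$, and $H\in\mathbf\Pi^0_{\alpha+1}(W)$. Every $\mathbf\Sigma^0_\alpha$-measurable mapping $g\colon H\to M$ extends to a mapping $f\colon W\to M$ of class $\alpha$.*

*Proof.* Write $H=\bigcap_nH_n$ with $H_n\in\mathbf\Sigma^0_\alpha$, and let $\{c_i\}$ be dense in $(M,d)$. Choose $\mathbf\Sigma^0_\alpha$ sets $V_{n,i}\subset H_n$ with $V_{n,i}\cap H=\{d(g,c_i)<2^{-n}\}$. Put $g_0=c_1$. For $n\ge1$ put $g_n(w)=c_i$, where $i$ is the least index with $w\in V_{n,i}$, if there is one.

Let $N(w)$ be the supremum of all $n\ge0$ such that $g_1(w),\dots,g_n(w)$ are defined and $d(g_k(w),g_{k+1}(w))<2^{1-k}$ for $1\le k<n$. Then $N=\infty$ exactly on $H$. Set $f=g$ on $H$ and $f=g_N$ elsewhere.

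The mappings $f_n=g_{\min(n,N)}$ take countably many values, each on a $\mathbf\Sigma^0_{\alpha+1}$ set. Moreover, $d(f,f_n)\le2^{2-n}$ for $n\ge1$. Hence for open $U$ we have
$$f^{-1}(U)=\bigcup_{n\ge1}\{\operatorname{dist}(f_n,M\setminus U)>2^{2-n}\}\in\mathbf\Sigma^0_{\alpha+1}.\qquad∎$$

**Lemma 4.3.** *If $X$ has a nonempty countable relatively closed subset $Q$ without isolated points, then $X$ has no Skorohod parametrization of class 1.*

*Proof.* Suppose that $\xi$ is one, and let $\overline Q$ be the closure of $Q$ in $E$. Consider the points
$$(\mu,x,a,t)\in\mathcal P(\overline Q)\times\overline Q\times\ell^1(Q)\times I\quad\text{with}\quad d(x,\cdot)\,\mu=\sum_{q\in Q}a_q\delta_q .$$
They form a closed set, on which $\mu(Q\cup\{x\})=1$.

Call such a point *good* if $\mu(Q)=1$, $\xi(\mu,t)=x$, and every neighborhood of $t$ meets $\{\xi(\mu,\cdot)=x\}$ in a set of positive measure. At a good point $\mu(\{x\})>0$. For each $\mu\in\mathcal P(Q)$, almost every $t$ gives a good point. Let $\Lambda$ be the closure of the set of good points. It is a nonempty Polish space.

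We show that every good point $(\mu,x,a,t)$ is a limit of good points $(\nu_j,x_j,a_j,t_j)$ with $x_j\ne x$ and $\nu_j(\{x_j\})\to0$. Obtain $\mu_k$ from $\mu$ by dividing the atom at $x$ equally among $k$ points of $Q\setminus\{x\}$ within distance $1/k$ of $x$. Then $\xi(\mu_k,\cdot)\to\xi(\mu,\cdot)$ almost everywhere. So we can find $t_j\to t$ and $k_j\to\infty$ such that $\nu_j=\mu_{k_j}$ and $t_j$ give a good point and $x_j=\xi(\nu_j,t_j)\to x$. Since $\nu_j(\{x\})=0$, we have $x_j\ne x$. Therefore
$$\nu_j(\{x_j\})\le\mu(\{x_j\})+1/k_j\to0,\qquad\|a_j-a\|_{\ell^1}\le d(x_j,x)+1/k_j\to0.$$

It follows that the open sets $\{x\ne q\}$, $q\in Q$, and $\{\mu(\{x\})<1/n\}$, $n\ge1$, are dense in $\Lambda$. On their intersection $\Lambda_0$ we have $x\notin Q$ and $\mu(Q)=1$.

Since $\xi$ is of class 1, there is a $G_\delta$ set $G\subset\Lambda$ whose trace on $\{\mu(Q)=1\}$ is $\{\xi(\mu,t)=x\}$. It contains the good points, so it is dense and meets $\Lambda_0$. At a common point, $x=\xi(\mu,t)\in X\cap\overline Q=Q$, a contradiction. ∎

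**Proof of Theorem 3.4.** *Necessity.* Suppose that $X\notin\mathbf\Pi^0_{\gamma+1}(E)$, where $\gamma\ge2$. By Theorem A we can identify $C\times C$ with a compact subset of $E$ so that $X\cap(C\times C)=S^\gamma$. The measures $\mu_z=\delta_z\otimes m$ belong to $\mathcal P(X)$ and depend continuously on $z$. In each case we find $H$ and $g$ that contradict Lemma 4.1.

For (a), take $\gamma=\alpha+1$ and $H=\{(z,t):\xi(\mu_z,t)\in\{z\}\times C\}$. Let $g(z,t)$ be the second coordinate of $\xi(\mu_z,t)$.

For (b) with $\alpha\ge2$, take $\gamma=\alpha$. The second coordinate $\theta(z,\cdot)$ of $\xi(\mu_z,\cdot)$ is defined almost everywhere and has values in $C\subset I$. It depends continuously on $z$ as an element of $L^1(\lambda)$. Hence there are continuous functions $\theta_j$ on $C\times I$ with
$$\sup_z\|\theta_j(z,\cdot)-\theta(z,\cdot)\|_{L^1}<2^{-j}.$$
Let $H$ be the set where $g=\lim_j\theta_j$ exists, belongs to $C$, and satisfies $\xi(\mu_z,t)=(z,g(z,t))$. Its sections have full measure. Since $\alpha\ge2$, we have $H\in\mathbf\Pi^0_{\alpha+1}$, and $g$ is $\mathbf\Sigma^0_\alpha$-measurable. The case $\alpha=1$ follows from Theorem B and Lemma 4.3.

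For (c) with $\alpha\ge2$, take $\gamma=\alpha$ and define $\sigma_z$ as in Example 3.2. Put $H=\{(z,y)\in C\times C:D(\sigma_z,y)=\delta_{(z,y)}\}$ and $g(z,y)=y$.

To exclude $\alpha=1$ in (c), take distinct points $a,b\in X$. Take a Borel set $A\subset I$ such that $A$ and its complement have positive measure in every interval. Let $\sigma$ have projection $\lambda$ and conditional measures $\delta_a$ on $A$ and $\delta_b$ off $A$. If $D$ were of class 1, then $\{D(\sigma,\cdot)=\delta_a\}$ and $\{D(\sigma,\cdot)=\delta_b\}$ would be disjoint dense $G_\delta$ sets.

*Sufficiency in* (a). By (F2), $X$ is $G_\delta$ in a finer Polish topology on $E$ consisting of $\mathbf\Sigma^0_{\alpha+1}$ sets. Let $d'$ be a complete metric on $X$ for this topology. By (F1) there are sets $X_s\in\mathbf\Sigma^0_{\alpha+1}(X)$, indexed by finite sequences of integers, such that $X_\emptyset=X$, the sets $X_{si}$ partition $X_s$, and $X_s$ has $d'$-diameter at most $2^{-|s|}$ for $s\ne\emptyset$. Their complements in $X$ are also in $\mathbf\Sigma^0_{\alpha+1}$. By (F3), the function
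$$p_{s,i}(\mu)=\mu(X_{si})/\mu(X_s)$$
is of class $\alpha$ on the $\mathbf\Sigma^0_{\alpha+1}$ set $\{\mu(X_s)>0\}$.

Every function $p\ge0$ of class $\alpha$ is the sum of a series of nonnegative rational-valued functions with level sets in $\mathbf\Sigma^0_{\alpha+1}$. Indeed, reduce the cover by $\{p<1/j\}$ and the sets $\{r<p<r+1/j\}$ with rational $r\ge0$. This gives such a function $r_j$ with $p-1/j<r_j\le p$. Then take the increments of $\max(r_1,\dots,r_j)$. Fix these series for all $p_{s,i}$.

Given $\mu$, label $[0,1)$ by $\emptyset$. Divide each nonempty interval $[a,b)$ labelled $s$ into a sequence of consecutive half-open intervals. Their lengths are $b-a$ times the terms of the series for all $p_{s,i}(\mu)$, $i\in\mathbb N$, listed in a fixed order. An interval coming from $p_{s,i}$ is labelled $si$. These intervals exhaust $[a,b)$, and all intervals labelled $s$ together have length $\mu(X_s)$.

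Thus each $t<1$ determines a decreasing sequence of nonempty sets $X_s$. Let $\xi(\mu,t)$ be the common point of their $d'$-closures, and let $\xi(\mu,1)$ be a fixed point of $X$. Testing against bounded $d'$-Lipschitz functions shows that $\xi(\mu,\cdot)$ takes $\lambda$ to $\mu$.

The endpoints of each interval are determined by finitely many of our rational-valued functions. So the set of $(\mu,t)$ for which $t$ receives the label $s$ is a countable union of products of $\mathbf\Sigma^0_{\alpha+1}$ sets with intervals. For open $U$, the set $\xi^{-1}(U)\cap\{t<1\}$ is the union of these sets over all $s$ such that $U$ contains the $d'$-closure of $X_s$. Hence $\xi$ is of class $\alpha$.

*Sufficiency in* (b). For each $n$ take a finite continuous partition of unity $\{\varphi_{n,i}\}$ on $E$ with supports of diameter at most $2^{-n}$. For $s=(i_1,\dots,i_n)$ put $\varphi_s=\varphi_{1,i_1}\cdots\varphi_{n,i_n}$. Divide $I$, in lexicographic order, into intervals $J_s(\mu)$, $|s|=n$, of lengths $\int\varphi_s\,d\mu$. These divisions are nested, and their endpoints are continuous in $\mu$.

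Let $H_0\subset\mathcal P(X)\times I$ be the $G_\delta$ set where $t$ is not an endpoint of any $J_s(\mu)$. On $H_0$ let $\eta(\mu,t)$ be the common point of the supports of all $\varphi_s$ with $t\in J_s(\mu)$. Then $\eta\colon H_0\to E$ is continuous. Testing against continuous functions shows that $\eta(\mu,\cdot)$ takes $\lambda$ to $\mu$.

The set $H=\eta^{-1}(X)$ is in $\mathbf\Pi^0_{\alpha+1}$ and has sections of full measure. Extend $\eta|_H$ by Lemma 4.2 to a mapping $\xi$ with values in $X$. If $\mu_n\to\mu$, then for almost every $t$ all the points $(\mu_n,t)$ and $(\mu,t)$ lie in $H$. For such $t$ we have $\xi(\mu_n,t)\to\xi(\mu,t)$.

*Sufficiency in* (c). Let $\nu$ denote the projection of $\sigma$ on $I$, and let $k_j(s)=\max(0,1-j|s|)$. The pairs $(\sigma,y)\in\mathcal P(X\times I)\times I$ with $y\in\operatorname{supp}\nu$ form a $G_\delta$ set. On it the formula
$$D_j(\sigma,y)(A)=\frac{\int_{A\times I}k_j(y-y')\,\sigma(dx\,dy')}{\int_Ik_j(y-y')\,\nu(dy')}$$
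defines continuous mappings into $\mathcal P(X)$. The function $k_j$ is a mixture of indicators of symmetric intervals. So the differentiation theorem for measures on the line gives $D_j(\sigma,y)(A)\to\sigma^y(A)$ for $\nu$-almost all $y$, for each Borel set $A$.

Let $L$ be the $\mathbf\Pi^0_3$ set on which $D_j$ converges in $\mathcal P(E)$, and let $D_\infty$ be the limit. It is of class 1 on $L$, and $D_\infty(\sigma,y)=\sigma^y$ for $\nu$-almost all $y$.

Call a subset of $L$ *large* if it is in $\mathbf\Pi^0_{\alpha+1}$ and its section at each $\sigma$ has full $\nu$-measure. Then $L$ is large, and countable intersections of large sets are large. Call a Borel set $A\subset E$ *tame* if $\limsup_jD_j(A)\le D_\infty(A)$ on some large set. Closed sets are tame, and so are intersections of decreasing sequences of tame sets.

Now let tame sets $A_n$ increase to $A$, and suppose that $X\cap(A\setminus A_n)\in\mathbf\Sigma^0_{\beta_n}(X)$ with $\beta_n<\alpha$. By (F3) the set
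$$L\cap\bigcap_k\bigcup_n\bigcap_j\{D_j(A\setminus A_n)\le1/k\}\tag{4.1}$$
is in $\mathbf\Pi^0_{\alpha+1}$. To see that it is large, fix $y$ such that $D_j(A\setminus A_n)\to\sigma^y(A\setminus A_n)$ for all $n$. If $\sigma^y(A\setminus A_n)<1/k$, then the inequality in (4.1) holds for all but finitely many $j$. Increasing $n$ takes care of the remaining $j$. On the intersection of (4.1) with the large sets for all $A_n$, we have $\limsup_jD_j(A)\le D_\infty(A)+1/k$ for every $k$. Thus $A$ is tame.

By induction, all sets in $\mathbf\Sigma^0_\beta\cup\mathbf\Pi^0_\beta$ with $\beta<\alpha$ are tame. A $\mathbf\Sigma^0_\alpha$ set $A\supset X$ is also tame. Indeed, it is an increasing union of sets $A_n\in\mathbf\Pi^0_{\beta_n}$ with $\beta_n<\alpha$, and $X\cap(A\setminus A_n)=X\setminus A_n$. Since $X$ is a decreasing intersection of such sets $A$, it is tame. As $D_j(X)=1$, we get $D_\infty\in\mathcal P(X)$ on a large set. Extend $D_\infty$ from this set by Lemma 4.2. ∎

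We turn to Theorem 3.3. Each of (i)–(iv) will be shown to imply the following property of $X$.

**(R)** *There is a Borel set $B\subset\mathcal P(E)\times E$ such that $\mu(B_\mu)=1$ for all $\mu\in\mathcal P(E)$, and $B_\mu\subset X$ whenever $\mu(X)=1$.*

In the next three lemmas $E=C$, and $X$ is the projection of a nonempty closed set $F\subset C\times\mathbb N^{\mathbb N}$. The projection of $\rho\in\mathcal P(F)$ on $C$ is denoted by $\bar\rho$. By the measurable choice theorem, the measures $\bar\rho$ are exactly the elements of $\mathcal P(X)$.

**Lemma 4.4.** *Suppose that* (R) *holds with $B\in\mathbf\Pi^0_{\gamma+1}$, $\gamma\ge2$. Then every Souslin set disjoint from $X$ is contained in a $\mathbf\Sigma^0_{\gamma+1}$ set disjoint from $X$.*

*Proof.* Otherwise Theorem A gives a continuous mapping $f\colon C\times C\to C$ with $f^{-1}(X)=S^\gamma$. Let $\mu_z$ be the image of $\delta_z\otimes m$ under $f$. It is continuous in $z$, and $\mu_z(X)=1$. Hence $\{(z,y):f(z,y)\in B_{\mu_z}\}$ is a $\mathbf\Pi^0_{\gamma+1}$ subset of $S^\gamma$ with sections of full measure. This contradicts Lemma 4.1 with $g(z,y)=y$. ∎

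We use Shoenfield's theorem [9, Chapter 25]: $\mathbf\Sigma^1_2$ and $\mathbf\Pi^1_2$ statements with parameters in the universe $V$ have the same truth value in $V$ and in its forcing extensions. In an extension, $F$, $X$ and $B$ denote the sets with the same codes. The next argument follows the method of Stern [17].

**Lemma 4.5.** *If* (R) *holds, then there is a forcing extension in which $X$ is Borel and* (R) *holds with the same $B$.*

*Proof.* The first requirement in (R) is $\mathbf\Pi^1_1$. The second reads
$$\forall\rho\in\mathcal P(F)\ \ \forall x\in B_{\bar\rho}\ \ \exists w\ \ (x,w)\in F,$$
which is $\mathbf\Pi^1_2$. So (R) and the conclusion of Lemma 4.4 hold in all forcing extensions, with the same $\gamma$. Put $\delta=\gamma+1$.

A 1-code is a set $c$ of words, and it describes the set $\langle c\rangle=\bigcup_{u\in c}[u]$. For $1<\beta\le\delta$, fix a sequence $(\beta_n)$ listing every ordinal in $[1,\beta)$ infinitely often. A $\beta$-code is a sequence $c=(c_n)$ in which $c_n$ is a $\beta_n$-code, and $\langle c\rangle=\bigcup_n(C\setminus\langle c_n\rangle)$. The $\beta$-codes describe exactly the $\mathbf\Sigma^0_\beta$ sets.

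We also need codes with uncountable unions. In $V$, let $\mathcal E_1$ be the set of 1-codes. For $1<\beta\le\delta$ let $\mathcal E_\beta$ be the power set of the disjoint union of all $\mathcal E_\eta$, $\eta<\beta$. For $e\in\mathcal E_\beta$ put $\langle e\rangle=\bigcup_{e'\in e}(C\setminus\langle e'\rangle)$, in $V$ or in any extension.

Let $\kappa$ be the cardinality of $\mathcal E_\delta$. Let $\mathbb P$ be the forcing by finite partial functions from $\mathbb N$ to $\kappa$, and let $G$ be $\mathbb P$-generic over $V$. In $V[G]$ the ground model sets $\mathcal E_\beta$ are countable, so every $\langle e\rangle$ is Borel.

For each condition $p$ and each $\mathbb P$-name $\dot c\in V$ for a $\beta$-code, define $e(p,\dot c)\in\mathcal E_\beta$ in $V$ as follows. For $\beta=1$ it is the set of words $u$ such that some $q\le p$ forces $u\in\dot c$. For $\beta>1$ it is $\{e(q,\dot c_n):q\le p,\ n\in\mathbb N\}$, where $\dot c_n$ names the $n$th term of $\dot c$. Then in $V[G]$ we have, for all $y\in C$,
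$$y\in\langle e(p,\dot c)\rangle\iff\text{some }q\le p\text{ forces }y\in\langle\dot c\rangle\text{ over }V[G].\tag{4.2}$$
For $\beta=1$ this holds because forcing of atomic formulas is absolute. For $\beta>1$, the right side says that some $q\le p$ forces $y\notin\langle\dot c_n\rangle$ for some fixed $n$. By induction this means $y\notin\langle e(q,\dot c_n)\rangle$, which proves (4.2).

Let $T_y$ be the tree, obtained from the code of $F$, whose branches are the points of $F_y$. Take $x\in C\setminus X$ in $V[G]$, and let $\theta$ be the rank of the well-founded tree $T_x$. Then $\theta<(\kappa^+)^V$, so $\theta$ is countable in every $\mathbb P$-extension of $V$. In such an extension the set
$$A_\theta=\{y:T_y\text{ is well founded of rank at most }\theta\}$$
is Borel. By Lemma 4.4 there is a name $\dot c\in V$ for a $\delta$-code such that every condition forces
$$A_\theta\subset\langle\dot c\rangle\subset C\setminus X.\tag{4.3}$$

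If $G'$ is $\mathbb P$-generic over $V[G]$, then (4.3) holds in $V[G']$. It is a $\mathbf\Pi^1_1$ statement about reals of $V[G']$, so it holds in $V[G][G']$ too. Let $e=e(\emptyset,\dot c)$. By (4.2) and the absoluteness of well-foundedness, $x\in\langle e\rangle\subset C\setminus X$ in $V[G]$. Thus in $V[G]$ the set $C\setminus X$ is the union of some of the countably many Borel sets $\langle e\rangle$, $e\in\mathcal E_\delta$. ∎

A Souslin set that is not Borel may become Borel in an extension, so this does not finish the proof. To return to $V$ we need a stronger statement that is $\mathbf\Sigma^1_2$. It comes from Martin's theorem [14]: a game with countably many possible moves and a Borel payoff set is determined.

Our game is a variant of the perfect set game. The use of determinacy to make a given point typical for some measure is due to Reimann and Slaman [15], and coding into a set of positive measure goes back to Kučera [12]. Here the point also encodes a lifting of the measure to $F$.

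**Lemma 4.6.** *Suppose that $X$ is Borel, and that $B\subset\mathcal P(C)\times C$ is Borel with $\mu(B_\mu)=1$ for all $\mu$. Then there is a Borel mapping $x\mapsto\rho_x$ from $X$ to $\mathcal P(F)$ such that $x\in B_{\bar\rho_x}$ for all $x\in X$.*

*Proof.* A *scheme* is a family $a=(a_s)$ of binary words, indexed by binary words, such that $a_\emptyset$ is empty and $a_{s0},a_{s1}$ are incompatible extensions of $a_s$. Schemes form a Polish space. A scheme defines an embedding $f_a(r)=\bigcup_na_{r|n}$ of $C$ into $C$ and a measure $\mu_a=m\circ f_a^{-1}$.

By (F4) there are nonempty perfect compact sets $K_a\subset f_a^{-1}(B_{\mu_a})$ that are Borel in $a$. Recording the digits of $r\in K_a$ at the branching nodes of $K_a$ maps $K_a$ onto $C$. Compose this with a fixed Borel surjection $C\to\mathcal P(F)$. We obtain a Borel mapping $\Phi$ on $\{(a,r):r\in K_a\}$ such that each $\Phi(a,\cdot)$ maps $K_a$ onto $\mathcal P(F)$.

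Consider the following game. Before round $n=0,1,\dots$ there is a current word, which is initially empty. Player I offers an ordered pair of incompatible extensions of it. Player II plays a digit $r_n$, which selects the new current word from this pair. She also plays the level $(a_s)_{|s|=n+1}$ of a scheme. A play produces $r\in C$, a scheme $a$, and the union $x$ of the current words. Player II wins if $x\notin X$, or if
$$r\in K_a,\qquad x=f_a(r),\qquad\overline{\Phi(a,r)}=\mu_a.\tag{4.4}$$
The payoff set is Borel.

Suppose that Player I has a winning strategy. Define a scheme $a$ level by level. For $|s|=n$, let $(a_{s0},a_{s1})$ be his offer in round $n$ after Player II has played the digits $s$ and the levels $1,\dots,n$ of $a$. If she plays this scheme and any $r\in C$, the outcome is $x=f_a(r)$. Since he wins all these plays, $f_a(C)\subset X$. Hence $\mu_a=\bar\rho$ for some $\rho\in\mathcal P(F)$. But then she wins by playing $r\in K_a$ with $\Phi(a,r)=\rho$. This contradiction shows that Player II has a winning strategy, which we fix.

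Consider a position consistent with this strategy, with Player I to move. Say that a point $x$ extending the current word is *rejected* there if, after every offer, the word she selects is not a prefix of $x$. At most one point is rejected at a given position. Indeed, for two such points he could offer incompatible prefixes of them, and she would have to select one. So the set $N$ of all rejected points is countable.

For $x\in X\setminus N$, let Player I always make the first offer, in a fixed enumeration, after which the current word is still a prefix of $x$. The resulting $a$ and $r$ are Borel functions of $x$ and satisfy (4.4). Put $\rho_x=\Phi(a,r)$. Then $x=f_a(r)\in B_{\mu_a}=B_{\bar\rho_x}$. For each of the countably many $x\in X\cap N$, put $\rho_x=\delta_{(x,w)}$ with some $w\in F_x$. Then $x\in B_{\delta_x}$, because this set has full $\delta_x$-measure. ∎

**Proof of Theorem 3.3.** If $X$ is Borel, then (i) and (iii) follow from Theorem 3.4, the case of a single point being trivial. Clearly (iii) implies (ii).

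Assume (ii). Extend $\xi$ to a Borel mapping $\mathcal P(E)\times I\to E$. Apply (F4) to its graph and the images of $\lambda$ under $t\mapsto(t,\xi(\mu,t))$. The projections of the resulting compact sets on $E$ give (iv).

Next we derive (R). Under (iv) put $B'_\mu=\bigcup_nK_n(\mu)$. Under (i), fix a Borel injection $\iota\colon E\to I$, let $\sigma_\mu$ be the image of $\mu$ under $x\mapsto(x,\iota(x))$, and put
$$B'_\mu=\{x\in E:D(\sigma_\mu,\iota(x))=\delta_x\}.$$
In both cases $B'$ is Borel in $\mathcal P(X)\times E$, $B'_\mu\subset X$ and $\mu(B'_\mu)=1$. Take a Borel subset of $\mathcal P(E)\times E$ with trace $B'$, and replace by $E$ each section whose $\mu$-measure is less than 1. This gives (R).

It remains to prove that (R) implies (v). For countable $E$ there is nothing to prove. Otherwise we can assume that $E=C$, since (R) is invariant under Borel isomorphisms. Consider the following statement:

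> There are a Borel set $Y\subset C$ and a Borel mapping $x\mapsto\rho_x$ from $C$ to $\mathcal P(F)$ such that $x\in Y$ for all $(x,w)\in F$, and $x\in B_{\bar\rho_x}$ for all $x\in Y$.

It asserts the existence of Borel codes with $\mathbf\Pi^1_1$ properties, so it is $\mathbf\Sigma^1_2$. By Lemma 4.6 it holds, with $Y=X$, in the extension given by Lemma 4.5. By Shoenfield's theorem it holds in $V$. Then $X\subset Y$, and (R) gives $Y\subset X$ because $\bar\rho_x(X)=1$. Hence $X=Y$ is Borel. ∎

## 5. Kantorovich problems with a parameter

Let $(T,\mathcal T)$ be a measurable space, and let $X,Y$ be completely regular Souslin spaces. Suppose that $t\mapsto\mu_t\in\mathcal P(X)$ and $t\mapsto\nu_t\in\mathcal P(Y)$ are $\mathcal T$-measurable. Call a function $h\colon T\times X\times Y\to[0,+\infty)$ *admissible* if it is $\mathcal T\otimes\mathcal B(X)\otimes\mathcal B(Y)$-measurable and each $h_t=h(t,\cdot,\cdot)$ is lower semicontinuous. Put
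$$K(t)=\min\Bigl\{\int h_t\,d\sigma:\ \sigma\in\Pi(\mu_t,\nu_t)\Bigr\},$$
where $\Pi(\mu_t,\nu_t)$ is the compact set of measures with these marginals.

Let $\mathcal S(\mathcal T)$ be the class of sets obtained from $\mathcal T$ by the Souslin operation. The *bianalytic* sets form the $\sigma$-algebra
$$\mathcal T^b=\{A\subset T:\ A\in\mathcal S(\mathcal T),\ T\setminus A\in\mathcal S(\mathcal T)\}.$$
For a Souslin space with its Borel $\sigma$-algebra we have $\mathcal T^b=\mathcal T$. So the next theorem contains [5, Theorem 4.2]. It also sharpens results in terms of universal measurability, such as that of Dedecker, Prieur and Raynaud de Fitte [6].

**Theorem 5.1.** (i) *If $h$ is admissible and $K$ is finite, then $K$ is $\mathcal T^b$-measurable and there is a $\mathcal T^b$-measurable choice of optimal plans.*

(ii) *Let $X=Y=\mathbb R/\mathbb Z$ and $\mu_t=\nu_t=\lambda$, and let $g\colon T\to[0,1]$ be $\mathcal T^b$-measurable. Then $K=g$ for some bounded admissible $h$. There is also an admissible $h$ with values in $\{0,1\}$ for which $K=0$, the optimal plans $\sigma_t$ are unique, and $g(t)$ is a Borel function of $\sigma_t$.*

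*Consequently, each of the two conclusions of* (i) *holds for all such data with $\mathcal T$ in place of $\mathcal T^b$ if and only if $\mathcal T^b=\mathcal T$.*

The proof uses an abstract form of Novikov's projection theorem.

**Lemma 5.2.** *Let $W$ be a compact metric space, and let $A\in\mathcal T\otimes\mathcal B(W)$ have compact sections $A_t$. Then the projection of $A$ on $T$ belongs to $\mathcal T^b$.*

*Proof.* There are a measurable mapping $\pi\colon T\to C$ and a Borel set $A'\subset C\times W$ with $A_t=A'_{\pi(t)}$. Preimages of Souslin sets under $\pi$ belong to $\mathcal S(\mathcal T)$. In particular, so does the projection of $A$.

Let $U_1,U_2,\dots$ be a base of $W$, and let $P_n=\{z:U_n\cap A'_z=\emptyset\}$. The coanalytic sets $A'$ and $P_n\times U_n$ cover $\pi(T)\times W$. Reduce them to sets $R_0\subset A'$ and $R_n\subset P_n\times U_n$. For $n\ge1$, let $Z_n$ be the projection on $C$ of the complement of $\bigcup_{k\ne n}R_k$. It is a Souslin set.

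Over $\pi(T)$ this complement coincides with $R_n$. Hence $W\setminus A_t$ is the union of all $U_n$ with $\pi(t)\in Z_n$. By compactness, $A_t$ is empty exactly when $\pi(t)\in Z_{n_1}\cap\dots\cap Z_{n_k}$ for some finite cover $U_{n_1},\dots,U_{n_k}$ of $W$. So the complement of the projection also belongs to $\mathcal S(\mathcal T)$. ∎

**Proof of Theorem 5.1.** (i) Inject $X$ and $Y$ continuously into the Hilbert cube $E$, and put $W=\mathcal P(E\times E)$. The Borel structures of $X\times Y$ and $\mathcal P(X\times Y)$ are the induced ones. In particular, $h$ has a nonnegative measurable extension to $T\times E\times E$. The sets
$$A^c=\Bigl\{(t,\sigma):\ \sigma\in\Pi(\mu_t,\nu_t),\ \int h_t\,d\sigma\le c\Bigr\}$$
belong to $\mathcal T\otimes\mathcal B(W)$. Their sections are compact by lower semicontinuity. The projection of $A^c$ is $\{K\le c\}$, so $K$ is $\mathcal T^b$-measurable by Lemma 5.2.

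Let $M_t$ be the compact set of optimal plans, and let $L\subset W$ be closed. Then $M_t$ meets $L$ if and only if $A^c_t$ meets $L$ for all rational $c>K(t)$. By Lemma 5.2 this condition defines a set in $\mathcal T^b$. The Kuratowski–Ryll-Nardzewski theorem [11, 12.13] now gives a $\mathcal T^b$-measurable selection of $M_t$.

(ii) We first encode a set $A\in\mathcal T^b$, using the comparison game of Blackwell [2]. Write
$$A=\bigcup_{a\in\mathbb N^{\mathbb N}}\bigcap_nA_{a|n},\qquad T\setminus A=\bigcup_{b\in\mathbb N^{\mathbb N}}\bigcap_nB_{b|n},$$
where $A_s,B_r\in\mathcal T$ decrease as the index is extended and $A_\emptyset=B_\emptyset=T$. For fixed $t$, consider the following equations for a $\{0,1\}$-valued function $\ell$ on pairs of finite sequences of equal length:
$$\ell(s,r)=\begin{cases}0,&t\notin A_s,\\ 1,&t\in A_s\setminus B_r,\\ \max_i\min_j\ell(si,rj),&t\in A_s\cap B_r.\end{cases}$$
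The pairs of the third kind form a well-founded tree, so there is exactly one solution $\ell_t$. The equations show that the graph of $t\mapsto\ell_t$ belongs to the product $\sigma$-algebra.

We claim that $\ell_t(\emptyset,\emptyset)=I_A(t)$. Suppose that $t\in\bigcap_nA_{a|n}$ and $\ell_t(\emptyset,\emptyset)=0$. Then we can choose $b$ inductively with $\ell_t(a|n,b|n)=0$ for all $n$. This forces $t\in\bigcap_nB_{b|n}$, which is impossible. Similarly, suppose that $t\in\bigcap_nB_{b|n}$ and $\ell_t(\emptyset,\emptyset)=1$. Then we can choose $a$ with $\ell_t(a|n,b|n)=1$ for all $n$, which forces $t\in A$.

Apply this to all the sets $\{g>q\}$ with rational $q\in[0,1)$, and combine the solutions. We obtain a mapping $w\colon T\to C$ with graph in $\mathcal T\otimes\mathcal B(C)$, and a Borel function $\varphi\colon C\to[0,1]$ with $g=\varphi\circ w$.

Embed $C$ in the circle. As in [18], we use a cost that depends on $y-x$:
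$$h(t,x,y)=\begin{cases}\varphi(y-x),&y-x=w(t),\\ 2,&\text{otherwise}.\end{cases}$$
This function is admissible. The only optimal plan is the one generated by the rotation through $w(t)$, and $K(t)=g(t)$. For the second assertion, replace the two values of $h$ by 0 and 1. The optimal plan stays the same, and it determines $w(t)$, hence $g(t)$, in a Borel way. ∎

**Remark 5.3.** There are disjoint coanalytic sets $A,A'\subset I$ that cannot be separated by a Borel set [11, §35]. In $T=A\cup A'$ the set $A$ is bianalytic but not Borel. So both conclusions of [5, Theorem 4.2] can fail over a coanalytic subset of the interval, even for bounded costs and fixed Lebesgue marginals.

## References

1. M. Beiglböck, S. Pflügl, S. Schrott, A probabilistic view on the adapted Wasserstein distance, arXiv:2406.19810.
2. D. Blackwell, Infinite games and analytic sets, Proc. Nat. Acad. Sci. USA 58 (1967), 1836–1837.
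3. D. Blackwell, L.E. Dubins, An extension of Skorohod's almost sure representation theorem, Proc. Amer. Math. Soc. 89 (1983), 691–692.
4. V.I. Bogachev, Measure Theory, vols. 1, 2, Springer, Berlin, 2007.
5. V.I. Bogachev, I.I. Malofeev, Kantorovich problems and conditional measures depending on a parameter, arXiv:1904.03642. (Statements and their numbers refer to the arXiv text.)
6. J. Dedecker, C. Prieur, P. Raynaud de Fitte, Parametrized Kantorovich–Rubinštein theorem and application to the coupling of random variables, Lect. Notes Stat. 187, Springer, New York, 2006, 105–121.
7. X. Fernique, Un modèle presque sûr pour la convergence en loi, C. R. Acad. Sci. Paris, Sér. I 306 (1988), 335–338.
8. P. Forré, Transitional conditional independence, arXiv:2104.11547.
9. T. Jech, Set Theory, 3rd ed., Springer, Berlin, 2003.
10. O. Kallenberg, Random Measures, Theory and Applications, Springer, Cham, 2017.
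11. A.S. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.
12. A. Kučera, Measure, $\Pi^0_1$-classes and complete extensions of PA, Lecture Notes in Math. 1141, Springer, Berlin, 1985, 245–259.
13. A. Louveau, J. Saint Raymond, Borel classes and closed games: Wadge-type and Hurewicz-type results, Trans. Amer. Math. Soc. 304 (1987), 431–467.
14. D.A. Martin, Borel determinacy, Ann. of Math. 102 (1975), 363–371.
15. J. Reimann, T.A. Slaman, Effective randomness for continuous measures, J. Amer. Math. Soc. 35 (2022), 467–512; arXiv:1808.10102.
16. J.R. Steel, Analytic sets and Borel isomorphisms, Fund. Math. 108 (1980), 83–88.
17. J. Stern, On Lusin's restricted continuum problem, Ann. of Math. 120 (1984), 7–37.
18. D. Toneian, Measurable universality and selection in optimal transport, arXiv:2611.37551.
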